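# Best Leaf Identification in a Single Rooted DAG that Grows at Every Iteration

Claude

*Autonomous unpublished manuscript*

**Abstract.** Monte Carlo search usually adds a node at every iteration, whereas the known fixed confidence guarantees for a growing single rooted directed acyclic graph (SR-DAG) require sublinear growth. We ask whether an $(\varepsilon,\delta)$-correct search can stop when leaves are added faster than they can be checked. It can, at every rate of growth, if the stopping time is drawn at random. We then determine the price. When $\rho$ leaves are added per evaluation, the optimal sample complexity is $\exp((C+o(1))/\delta)$ as $\delta\to0$, and we find the exact constant $C=C(\varepsilon,\rho)$ whenever $1/\varepsilon$ is not an integer. At the expansion rate of UCT, $C=\varepsilon^{-1}\ln(2/(e\varepsilon^2))+O(\ln(1/\varepsilon))$. For growth $t^b$ with $b>1$ the complexity is doubly exponential in $1/\delta$, again with an exact constant.

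**Keywords:** DAG, MCTS, BAI, BLI, Expansion policy

## 1 Introduction

The expansion policy is a central part of Monte Carlo tree search (MCTS). In common implementations of UCT [Kocsis and Szepesvári, 2006], each iteration adds a node, so the set of candidates grows as quickly as the number of samples.

Pélissier, Nakamura and Tabata [2019] brought expansion into the fixed confidence setting. They study Best Arm Identification (BAI) and Best Leaf Identification (BLI) in an SR-DAG that has received $\lfloor t^b\rfloor$ new nodes after $t$ evaluations. Their notion of correctness has a moving target: the recommendation must be $\varepsilon$-optimal among the leaves present *when the search stops*. Their sample complexity bound has exponent $1/(1-b)$ and gives nothing at $b=1$. They set aside the expansion rule of UCT, because a search that cannot keep up with its new leaves might never stop.

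In this work we ask whether a correct search has to keep up at all, and what it costs not to. The starting point is that the value of the best leaf is nondecreasing and bounded, so it can jump by more than $\varepsilon$ only a few times. A search that lags behind is wrong only shortly after a jump, and a random stopping time is unlikely to fall there.

**Related work** For $N$ fixed arms, the optimal PAC sample complexity is $\Theta(N\varepsilon^{-2}\ln(1/\delta))$ [Even-Dar et al., 2006; Mannor and Tsitsiklis, 2004], and Hassidim et al. [2020] study its leading constant. Identification in game trees was developed by Kaufmann and Koolen [2017] and Huang et al. [2017], and more recently by Nameki et al. [2026] and Li et al. [2026]. In all these works the leaves are fixed. In infinite-armed bandits [Gong and Sellke, 2023] the target is a quantile of a reservoir, which does not move either.

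Arms that arrive over time have been studied for regret. Ghalme et al. [2021] show that one arrival per round forces linear regret in the worst case. Zheng et al. [2026] obtain sublinear regret under conditions on the arrivals and the gaps. We know of no earlier fixed confidence bound, upper or lower, for linear or faster growth.

Several of our tools are borrowed. Choosing a random moment to make a claim about an adversarial sequence is the idea of Drucker [2013] and of selective prediction [Qiao and Valiant, 2019]. The pigeonhole argument for bounded monotone sequences is the finite convergence principle [Tao, 2007]. Bayes optimality of likelihood ratio tests goes back to Wald and Wolfowitz [1948]; see Lerche [1986] for tests of power one. Likelihood-based sampling rules for finding an anomalous process are studied by Cohen and Zhao [2015], and serving the earliest deadline first is classical in scheduling [Liu and Layland, 1973].

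**Our contribution** We show that every expansion schedule admits a correct algorithm with a bounded stopping time (Theorem 1). Under linear growth, the usual dependence $\ln(1/\delta)$ becomes exponential in $1/\delta$, even on instances with large gaps (Theorem 2). Our main result is the exact exponent for linear growth, together with the optimal probability of stopping within a given budget (Theorem 3). We also solve the schedules $t^b$ with $b>1$ (Theorem 4). All proofs are in the *supplementary materials*.

## 2 Best Leaf Identification in a Fast Growing SR-DAG

### 2.1 SR-DAG formalism and expansion schedule

An *expansion schedule* is a known nondecreasing integer function $n(t)$ with $n(0)=n_0\ge2$. Leaves are numbered in their order of addition. At time $t$, that is, after $t$ evaluations, the leaves $1,\dots,n(t)$ are *present* and the algorithm may evaluate one of them. The oracle of leaf $i$ returns independent samples from an unknown distribution on $[0,1]$ with mean $\mu_i$. The value of a node is the largest mean of a present leaf below it, so the root has value
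$$\mu^*(t)=\max_{i\le n(t)}\mu_i .$$

New leaves are chosen by an *addition rule*. It may be randomized and may depend on all past evaluations, as rules based on visit counts or RAVE scores do. It does not see the private coins of the algorithm. An *instance* consists of a DAG with an unlimited supply of leaves, its oracles, and an addition rule. Our upper bounds hold for all instances. Our lower bounds use only instances whose leaves are added in a fixed order.

### 2.2 $(\varepsilon,\delta)$-PAC learning framework

Let $\varepsilon,\delta\in(0,1)$. A possibly randomized algorithm stops at a time $\tau$ and recommends a leaf $\hat\imath\le n(\tau)$. It is *$(\varepsilon,\delta)$-correct* if, on every instance,
$$\mathbb P\big[\tau<\infty\ \text{ and }\ \mu^*(\tau)-\mu_{\hat\imath}>\varepsilon\big]\le\delta .$$
The optimal sample complexity of the schedule is
$$T^*(\varepsilon,\delta)=\inf_{\text{correct algorithms}}\ \sup_{\text{instances}}\ \mathbb E[\tau].$$

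A BLI algorithm solves BAI by returning a child of the root above $\hat\imath$. The two problems coincide when every leaf is a child of the root. Our minimax results therefore hold for both.

***Remark** A leaf remains a candidate once it has been added, as terminal leaves do. The BAI upper bounds extend to temporary leaves if an expanded node can still be evaluated and expansion never lowers the value of a node. Indeed, the value of a node is then the largest mean ever added at or below it. We do not treat expansions that lower values.*

### 2.3 Random stopping

We use Median Elimination [Even-Dar et al., 2006]. Given $N$ arms, it returns an $\alpha$-optimal one with probability at least $1-\beta$ within $A_0N\alpha^{-2}\ln(2/\beta)$ samples, where $A_0$ is an absolute constant. For $0<\alpha<\varepsilon$ and $0<\beta<\delta$, set
$$t_0=0,\qquad t_{j+1}=t_j+\Big\lceil \frac{A_0\,n(t_j)}{\alpha^{2}}\ln\frac2\beta\Big\rceil,\qquad M=\Big\lceil\frac{\lfloor 1/(\varepsilon-\alpha)\rfloor}{\delta-\beta}\Big\rceil .$$

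> **Algorithm RS-exMCDS** (random stopping)
>
> 1. Draw $J$ uniformly from $\{1,\dots,M\}$.
> 2. For $j=1,\dots,J$, spend the evaluations between $t_{j-1}$ and $t_j$ running Median Elimination on the leaves present at $t_{j-1}$.
> 3. At time $t_J$, return the output of the last round.

**Theorem 1.** *For every expansion schedule, RS-exMCDS is $(\varepsilon,\delta)$-correct and stops by time $t_M$.*

Under linear growth each round multiplies the elapsed time, so $t_M$ is at least exponential in $1/\delta$. This cannot be avoided, even on instances that look easy.

**Theorem 2.** *Suppose that $n(t)\ge\rho t$ for some $\rho>0$ and all $t$. Consider an instance with a fixed order of addition whose means are all at most $\bar\mu<1-\varepsilon$, and let $\gamma=(1-\varepsilon-\bar\mu)/2$. Every $(\varepsilon,\delta)$-correct BLI algorithm satisfies, for all $x\ge0$,*
$$\mathbb P\big[x\le\ln n(\tau)<x+1\big]\le 4e\,\gamma^{-4/\rho}\,\delta .$$

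A correct algorithm must therefore spread $n(\tau)$ over $\Omega(1/\delta)$ orders of magnitude.

## 3 Optimal Search under Linear and Polynomial Expansion

Until Theorem 4, the schedule is $n(t)=n_0+\lfloor\rho t\rfloor$ for a fixed $\rho>0$.

### 3.1 Complexity term

For $0\le p<q\le1$, let $\mathbb P_p$ and $\mathbb P_q$ be the laws of a sequence of independent bits with mean $p$ and $q$. For $c>0$ define
$$g(c)=g_{p,q}(c)=\inf_\sigma\big\{c\,\mathbb E_p[\sigma]+\mathbb P_q[\sigma<\infty]\big\},\tag{1}$$
where $\sigma\in\{0,1,\dots,\infty\}$ ranges over the stopping times of the sequence. Here stopping means dismissing a leaf. Each evaluation of an ordinary leaf costs $c$, and dismissing a better leaf costs $1$. We set
$$w(p,q)=\int_0^\infty\Big(\frac{g_{p,q}(c)}{c}-\frac1\rho\Big)_+dc,\qquad C(\varepsilon,\rho)=\max\sum_k w(p_k,p_k+\varepsilon).\tag{2}$$
The maximum is over the families of intervals $[p_k,p_k+\varepsilon]\subseteq[0,1]$ with disjoint interiors.

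Informally, $w(p,q)$ is how long, on the scale $\ln t$, a leaf of mean $q$ can hide among leaves of mean $p$. A leaf can be hidden once for each interval of the family, so $C$ is the total time during which the search can be misled.

Let $\mathrm{kl}$ denote the Bernoulli relative entropy. Let $W(r)=e^{1-1/r}$ for $r\le1$ and $W(r)=1+\ln r$ for $r\ge1$.

**Proposition 1.** *For $0<p<q<1$,*
$$0\le w(p,q)-W\Big(\frac{\rho}{\mathrm{kl}(p,q)}\Big)\le\ln\frac{1-p}{1-q}.$$
*Moreover $0<C(\varepsilon,\rho)<\infty$, and for fixed $\rho$, as $\varepsilon\to0$,*
$$C(\varepsilon,\rho)=\frac1\varepsilon\ln\frac{2\rho}{e\,\varepsilon^2}+O\Big(\ln\frac1\varepsilon\Big).$$

### 3.2 Deadline-exMCDS

To reach the constant $C$, we keep one incumbent leaf and test the other leaves against its value. Older leaves are tested more thoroughly than recent ones.

Fix $\eta\in(0,\varepsilon/8)$ and set
$$\varepsilon'=\varepsilon-4\eta,\qquad \Lambda=\frac{C(\varepsilon',\rho)}{\eta}+\frac3{\varepsilon'},\qquad M=\Big\lceil\frac{\Lambda+1}{\delta}\Big\rceil,\qquad R=\Big\lceil\frac1\eta\Big\rceil .$$
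*Checkpoint* $j$ has horizon $H_j=e^{\eta j}$ and takes place at time $t_j=\lceil H_{j+1}/\rho\rceil$.

Given $0<p<q<1$, let $c_0$ be the least $c$ with $g(c)=1$, and let $\lambda>0$ solve $g(\lambda)=\lambda/\rho$. Both are well defined by Lemma 2. During monitoring, each returned value $X$ is replaced by a bit that equals $1$ with probability $X$, as in Agrawal and Goyal [2012]. Let $L_i$ be the likelihood ratio of $q$ against $p$ for the bits of leaf $i$ in the current phase. Let $L_i^{\min}$ be its running minimum, starting from $1$. The *deadline* of leaf $i$ is
$$d_i=i\cdot\max\Big\{1,\ \frac{\lambda}{c_0L_i^{\min}}\Big\}.$$

> **Algorithm Deadline-exMCDS**
>
> Draw $J$ uniformly from $\{1,\dots,M\}$. Run at most $R$ phases of the following form.
>
> 1. **Calibration.** Evaluate $\lceil\delta^{-2}\rceil$ times each leaf present at the start of the phase, and let $u$ be the time when this ends. Let $a$ be the leaf with the largest empirical mean in this step, and let $v$ be that mean rounded to the nearest multiple of $\eta$. If $v+\varepsilon-\eta\ge1$, return $a$. Otherwise set $p=v+2\eta$ and $q=v+\varepsilon-2\eta$.
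> 2. **Monitoring.** At each step, evaluate a present leaf with the smallest deadline.
> 3. **Checkpoints.** During monitoring, inspect each checkpoint with $t_j\ge u\delta^{-3}$. It *passes* if $d_i\ge H_j$ for every present leaf. Otherwise it *fails* and the phase ends.
>
> Return $a$ at the $J$-th passed checkpoint, counted over all phases, or at the end of phase $R$.

### 3.3 Sample complexity guarantees

**Theorem 3.** *Let $n(t)=n_0+\lfloor\rho t\rfloor$, suppose that $1/\varepsilon$ is not an integer, and write $C=C(\varepsilon,\rho)$. Then*
$$\lim_{\delta\to0}\ \delta\ln T^*(\varepsilon,\delta)=C .$$
*Moreover, for every $x\in(0,C)$,*
$$\lim_{\delta\to0}\ \sup_{\text{correct algorithms}}\ \inf_{\text{instances}}\ \mathbb P\big[\tau\le e^{x/\delta}\big]=\frac xC .$$
*Deadline-exMCDS attains both limits when $\delta\to0$ and then $\eta\to0$.*

Thus it is asymptotically optimal to make $\ln\tau$ uniform on $[0,C/\delta]$. For faster growth, the simpler algorithm is already optimal.

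**Theorem 4.** *Let $n(t)=n_0+\lfloor t^b\rfloor$ with $b>1$, and suppose that $1/\varepsilon$ is not an integer. Then*
$$\lim_{\delta\to0}\ \delta\ln\ln T^*(\varepsilon,\delta)=\lfloor1/\varepsilon\rfloor\ln b,$$
*and RS-exMCDS attains this limit.*

***Remark** The number of jumps that fit in $[0,1]$ changes at integer values of $1/\varepsilon$. Since $T^*$ is monotone in $\varepsilon$, the lower and upper limits at these values lie between the two one-sided limits of our constants.*

## 4 Application: Expanding at Every Iteration

With one new leaf per evaluation, Theorem 3 and Proposition 1 give
$$\lim_{\delta\to0}\delta\ln T^*(\varepsilon,\delta)=\frac1\varepsilon\ln\frac{2}{e\,\varepsilon^2}+O\Big(\ln\frac1\varepsilon\Big).$$
Slowing the expansion by a constant factor lowers the exponent, but it stays positive for every $\rho>0$. Speeding it up changes little. For small $\varepsilon$, adding $k$ leaves per evaluation raises $C$ by about $\varepsilon^{-1}\ln k$.

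The upper bounds also hold when at most the scheduled number of leaves is added at each step. It suffices to pad with dummy leaves of mean $0$, and to return any real leaf in place of a dummy. In particular, they apply to the terminal leaves of the feature selection DAG of Pélissier et al. [2019], expanded by RAVE score at every iteration. The lower bounds concern DAGs that are too large to be exhausted during the search.

## 5 Summary and Discussions

No expansion rate prevents a correct search from stopping, but the cost changes abruptly at linear growth. For the schedule $t^b$, the bound of Pélissier et al. [2019] is polylogarithmic in $1/\delta$ when $b<1$. We proved that the optimal complexity is exponential in $1/\delta$ at $b=1$ and doubly exponential for $b>1$, with exact constants. Their restriction to sublinear growth is therefore justified by its cost, for every algorithm and not only for those based on confidence intervals.

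**Future directions** Our exact results fix $\varepsilon$ and $\rho$ and let $\delta\to0$. The regime of fixed $\delta$ and small $\varepsilon$ is open beyond Theorems 1 and 2. The form of $W$ suggests that the exponential cost sets in when $\rho$ is of order $\varepsilon^2/\ln(1/\delta)$, which we have not proved. Two-player games need a new idea, since the value of the root is then not monotone.

---

# Supplementary materials

## A Properties of the complexity term

By (1), $g$ is concave, nondecreasing and at most $1$, and $g(c)=1$ for $c\ge1$.

**Lemma 1.** *We have $g(0+)=0$. The function $w$ is continuous on $\{0\le p<q\le1\}$, and $w(p,q)\le\frac72+\ln_+\frac{\rho}{(q-p)^2}$. The maximum in (2) is attained, and $C(\cdot,\rho)$ is continuous wherever $1/\varepsilon$ is not an integer.*

**Proof.** Let $0<\Delta\le q-p$ and $h\ge0$. For bits $X_1,X_2,\dots$, let $S_k=\sum_{l\le k}(\frac{p+q}2-X_l)$, and stop when $S_k\ge h/(4\Delta)$. By Hoeffding's lemma, $e^{4\Delta S_k}$ is a supermartingale under $\mathbb P_q$. Under $\mathbb P_p$ the drift of $S_k$ is at least $\Delta/2$ and its steps are at most $1$. Ville's inequality and Wald's identity give
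$$\mathbb P_q[\sigma<\infty]\le e^{-h},\qquad \mathbb E_p[\sigma]\le\frac{h+4}{2\Delta^2}.\tag{3}$$
For $c\le\Delta^2$, the choice $h=\ln(\Delta^2/c)$ yields
$$\frac{g(c)}c\le\frac{\ln(\Delta^2/c)+6}{2\Delta^2}.$$
So $g(0+)=0$, and the range $c\le\Delta^2$ contributes at most $7/2$ to $w$. The integrand in (2) is also at most $1/c$, and it vanishes for $c\ge\rho$. This proves the bound on $w$ and gives an integrable majorant that is uniform over $q-p\ge\Delta$.

Let $g_k(c)$ be the minimum of $c\,\mathbb E_p[\sigma]+\mathbb P_q[\sigma<k]$ over stopping times $\sigma\le k$. It is a minimum of finitely many polynomials in $(p,q)$, and $g_k\le g$ by truncation. A minimizer satisfies $\mathbb P_p[\sigma=k]\le1/(ck)$. On $\{\sigma=k\}$, continue it with the test (3) on fresh bits, with $h=\ln k$. This gives
$$g(c)\le g_k(c)+\frac1k+\frac{\ln k+4}{2k\Delta^2}.$$
Hence $g_{p,q}(c)$ is continuous in $(p,q)$, and so is $w$ by dominated convergence.

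Finally, the families of $k\le\lfloor1/\varepsilon\rfloor$ intervals are given by $p_l=(l-1)\varepsilon+(1-k\varepsilon)x_l$ with $0\le x_1\le\dots\le x_k\le1$. This parameter set is compact and does not depend on $\varepsilon$, which gives the claims on $C$. ∎

Now let $0<p<q<1$, and let $Z_k$ be the likelihood ratio of $q$ against $p$ after $k$ bits. Since $g$ is continuous and $g(0+)=0$, the number $c_0=\min\{c:g(c)=1\}$ is positive. Define
$$\sigma(c)=\inf\{k\ge0:Z_k\le c/c_0\},\qquad s(c)=\mathbb E_p[\sigma(c)],\qquad m(c)=\mathbb P_q[\sigma(c)<\infty],$$
and $V_c(x)=x\,g(c/x)$. The function $s$ is nonincreasing and $m$ is nondecreasing. Under $\mathbb P_p$, $\ln Z_k$ has bounded steps and negative drift, so Hoeffding's inequality gives
$$\mathbb E_p[\sigma(c)^2]=O\big(1+\ln_+^2(1/c)\big).\tag{4}$$
By change of measure, $\mathbb P_q[\sigma<\infty]=\mathbb E_p[Z_\sigma]$ whenever $\sigma$ is finite $\mathbb P_p$-almost surely. In particular $0<m(c)\le c/c_0$.

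**Lemma 2.**

*(a) $V_c(x)=\min\{x,\ c+\mathbb E_pV_c(xZ_1)\}$.*

*(b) $g(c)=c\,s(c)+m(c)$.*

*(c) For $x'\ge x$, we have $0\le V_c(x')-V_c(x)\le(x'/x-1)\,c/c_0$.*

*(d) The equation $g(\lambda)=\lambda/\rho$ has a unique positive solution, and*
$$\frac1\lambda\int_0^\lambda s(c)\,dc=\frac1\rho,\qquad w(p,q)=\int_0^\lambda\frac{g(c)}c\,dc-\frac\lambda\rho=\int_0^\lambda\frac{m(c)}c\,dc .$$

**Proof.** (a) We have $V_c(x)=\inf_\sigma\mathbb E_p[c\sigma+xZ_\sigma]$, over stopping times with finite mean. Either $\sigma=0$, or we condition on the first bit.

(b) We have $V_c(x)=x$ exactly when $x\le c/c_0$. By (a), the process $ck+V_c(Z_k)$ stopped at $\sigma(c)$ is therefore a nonnegative martingale starting from $g(c)$. Fatou's lemma gives $c\,s(c)+m(c)\le g(c)$. The reverse inequality follows from (1).

(c) The formula in the proof of (a) shows that $V_c$ is nondecreasing. By (b), the rule $\sigma(c/x)$ is optimal at $x$. Using it at $x'$ gives $V_c(x')\le V_c(x)+(x'-x)\,m(c/x)$, and $m(c/x)\le c/(xc_0)$.

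(d) For $c'>c$ we have $g(c')/c'\le s(c)+m(c)/c'<g(c)/c$. So $g(c)/c$ is continuous and strictly decreasing. It tends to $0$ at infinity, and to $\infty$ at $0$ because $s(c)$ does. This gives $\lambda$ and the first formula for $w$.

By (1) and (b), $s(c)$ is a supergradient of $g$ at $c$. Hence $\int_0^\lambda s=g(\lambda)=\lambda/\rho$. The second formula for $w$ now follows from (b). ∎

**Proof of Proposition 1.** Write $D=\mathrm{kl}(p,q)$ and $z=\ln\frac{1-p}{1-q}$. Jensen's inequality and Wald's identity give $\mathbb E_p[Z_\sigma]\ge e^{-D\,\mathbb E_p[\sigma]}$. Hence
$$g(c)\ge\bar g(c):=\min_{y\ge0}\big(cy+e^{-Dy}\big)=\begin{cases}\frac cD\big(1+\ln\frac Dc\big),&c<D,\\ 1,&c\ge D.\end{cases}$$
For $c<D$, stop when $Z_k\le c/D$. The steps of $-\ln Z_k$ are at most $z$, so $\mathbb E_p[\sigma]\le(\ln(D/c)+z)/D$, and $g(c)\le\bar g(c)+cz/D$. For $c\ge D$ we have $g=\bar g$. Direct integration gives $\int_0^\infty(\bar g(c)/c-1/\rho)_+\,dc=W(\rho/D)$. This proves the first claim. Together with Lemma 1, it gives $0<C<\infty$.

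Now let $\varepsilon\to0$. At most two intervals of a family are not contained in $[\varepsilon,1-\varepsilon]$, and by Lemma 1 they contribute $O(\ln(1/\varepsilon))$. For each other interval, Taylor's formula gives $D=\varepsilon^2/(2\xi(1-\xi))$ for some $\xi$ in the interval. So $D\le\rho$ for small $\varepsilon$, and
$$W(\rho/D)=\varphi(\xi),\qquad\text{where }\ \varphi(x)=1+\ln\frac{2\rho\,x(1-x)}{\varepsilon^2}.$$
The terms $z$ of these intervals sum to at most $\ln(1/\varepsilon)$. On $[\varepsilon,1-\varepsilon]$ the function $\varphi$ is positive, and its maximum and total variation are $O(\ln(1/\varepsilon))$. The sum in (2) is thus at most $\varepsilon^{-1}\int_0^1\varphi+O(\ln(1/\varepsilon))$, and consecutive intervals attain this value up to the same error. Finally, $\int_0^1\varphi=\ln(2\rho/(e\varepsilon^2))$. ∎

## B Proof of Theorem 1

Run all $M$ rounds. This run is independent of $J$, and the actual run is an initial segment of it. If the output of round $j$ is not $\varepsilon$-optimal at time $t_j$, then either Median Elimination failed in that round, or
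$$\mu^*(t_j)-\mu^*(t_{j-1})>\varepsilon-\alpha .$$
These increments are nonnegative and sum to at most $1$, so the second case occurs in at most $\lfloor1/(\varepsilon-\alpha)\rfloor$ rounds. The error probability is therefore at most $\beta+\lfloor1/(\varepsilon-\alpha)\rfloor/M\le\delta$. ∎

## C Proof of Theorem 2

Let $E=\{x\le\ln n(\tau)<x+1\}$. Let $E_i$ be the event that $E$ holds, $i\le n(\tau)$, $i\ne\hat\imath$, and leaf $i$ has been evaluated at most $4/\rho$ times.

Modify the oracle of leaf $i$ so that it behaves as before with probability $\gamma$ and returns $1$ otherwise. Its mean is then at least $1-\gamma>\bar\mu+\varepsilon$, so $E_i$ is an error in the new instance. The new distribution is at least $\gamma$ times the old one, as a measure. Hence $\delta\ge\gamma^{4/\rho}\,\mathbb P[E_i]$.

At most $\rho\tau/4\le n(\tau)/4$ leaves are evaluated more than $4/\rho$ times, and $n(\tau)\ge2$. On $E$, at least $\frac34n(\tau)-1\ge n(\tau)/4\ge e^x/4$ of the events $E_i$ therefore hold, all with $i<e^{x+1}$. Summing over $i$ gives
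$$\frac{e^x}4\,\mathbb P[E]\le e^{x+1}\gamma^{-4/\rho}\delta .\qquad∎$$

## D Proof of Theorem 3

In this section, constants may depend on $\varepsilon,\rho,n_0$ and on the auxiliary parameters fixed before $\delta$. They do not depend on $\delta$, the instance or the algorithm. We take $\delta$ sufficiently small, and we often use $n(t)\ge\rho t$.

### D.1 Upper bound

Consider Deadline-exMCDS. Since $v$ is rounded, only finitely many pairs $(p,q)$ can occur. All of them satisfy $0<p<q<1$ and $q-p=\varepsilon'$.

**Stopping time.** A phase that starts at time $t$ reaches its first checkpoint by time $O(\delta^{-5}(t+1))$. Each passed checkpoint advances the index $j$ by one, and there are at most $R$ phases. So, surely,
$$\ln\tau\le\eta J+O(\ln(1/\delta)).\tag{5}$$

**Coupling.** We analyze the *long run*, in which $J$ is replaced by $M$. It is independent of $J$, and the actual run is an initial segment of it.

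Realize the $k$-th monitoring bit of leaf $i$ in phase $r$ as $\mathbf 1\{U_{r,i,k}\le\mu_i\}$, with independent uniform variables $U_{r,i,k}$. The value returned by the oracle is then drawn from its conditional law given the bit. Within a phase, let $\sigma_i(c)$ be the rule $\sigma(c)$ applied to the bits of leaf $i$. For fixed $U$, it is nondecreasing in $\mu_i$. Deadlines never decrease within a phase, and for any $H>0$,
$$d_i<H\iff i<H\ \text{ and leaf $i$ has given fewer than $\sigma_i(\lambda i/H)$ bits.}\tag{6}$$

**Lemma 3.** *With probability $1-o(\delta)$, no checkpoint of the long run fails while all present leaves have mean at most the current $p$.*

**Proof.** Condition on the history at the end of a calibration, which fixes $u$, $p$ and $q$. Fix $j$ with $t_j\ge u\delta^{-3}$ and write $H=H_j$. For $i<H$, let $\bar\sigma_i$ be the rule $\sigma(\lambda i/H)$ applied to the bits $\mathbf 1\{U_{r,i,k}\le p\}$. These variables are independent. Since $s$ is nonincreasing, Lemma 2(d) gives, for every integer $0\le k<H$,
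$$\sum_{k<i<H}\mathbb E[\bar\sigma_i]\le\int_k^Hs(\lambda x/H)\,dx\le\frac{H-k}{\lambda}\int_0^\lambda s(c)\,dc=\frac{H-k}\rho .$$
By (4), each variance is $O(\ln^2H)$. By Kolmogorov's maximal inequality, with probability $1-O(H^{-1/4})$,
$$\sum_{k<i<H}\bar\sigma_i\le\frac{H-k}\rho+H^{2/3}\qquad\text{for all integers }0\le k<H.\tag{7}$$

Suppose that (7) holds, that all leaves present at $t_j$ have mean at most $p$, and that checkpoint $j$ fails. Let $t'$ be the last time in $[u,t_j)$ at which all present leaves have deadline at least $H$, and let $k=n(t')$. If there is no such time, set $t'=u-1$ and $k=0$. In both cases $t'\le u+k/\rho$.

The leaves $i\le k$ keep a deadline of at least $H$, so the failure implies $k<H$. Each evaluation chosen at the times $t'+1,\dots,t_j-1$ goes to a leaf $i>k$ with $d_i<H$. By (6) and monotonicity in $\mu_i$, leaf $i$ receives at most $\bar\sigma_i$ of them. Then (7) gives
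$$t_j\le u+1+H/\rho+H^{2/3}.$$
This is impossible for small $\delta$, because $u\le\delta^3t_j$, $H/\rho\le e^{-\eta}t_j$ and $t_j\ge\delta^{-5}$.

The horizons grow geometrically from $\Omega(\delta^{-5})$. Summed over checkpoints and phases, the probability that (7) fails is thus $O(\delta^{5/4})$. ∎

**A good event.** By (5), the long run meets $e^{O(1/\delta)}$ leaves. By Hoeffding's inequality, each calibration estimate is off by more than $\eta/2$ with probability at most $2e^{-\eta^2/(2\delta^2)}$. Let $G$ be the event that all these estimates are accurate to $\eta/2$ and that the conclusion of Lemma 3 holds. Then $\mathbb P[G^c]=o(\delta)$. On $G$, a phase that starts at time $t$ has
$$\mu_a\ge v-\eta\qquad\text{and}\qquad v\ge\mu^*(t)-\eta .\tag{8}$$

On $G$, a leaf returned at calibration has mean at least $1-\varepsilon$, so it is a correct answer. A failed checkpoint implies $\mu^*>v+2\eta$, so by (8) the next phase raises $v$ by more than $\eta$. If phase $R$ is reached, it has $v\ge1-\eta$ and returns at calibration. Hence, on $G$, an error can occur only at a passed checkpoint.

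**Errors at checkpoints.** Call a leaf *dangerous* for a phase if its mean exceeds $v+\varepsilon-\eta$. Call the phase *exposed* if a dangerous leaf is present at some time of its monitoring, including the last checkpoint. Call a passed checkpoint *blind* if a dangerous leaf is present at it. By (8), on $G$ an error requires the $J$-th passed checkpoint to be blind. If $X$ is the number of blind checkpoints in the long run, then
$$\mathbb P[\text{error}]\le\mathbb P[G^c]+\mathbb E[X]/M .\tag{9}$$

Condition on the history at the first time a phase becomes exposed, and let $i$ be the dangerous leaf of smallest index. It has given no monitoring bit in this phase yet, and $\mu_i>q$.

A blind checkpoint $j$ satisfies $i\le n(t_j)<H_{j+2}$, so at most two blind checkpoints have $H_j\le i$. If $H_j>i$, then by (6) passing requires $\sigma_i(\lambda i/H_j)<\infty$. This has conditional probability at most $m(\lambda i/H_j)$. Since $m$ is nondecreasing, the conditional expected number of blind checkpoints in the phase is at most
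$$2+\sum_{l\ge0}m(\lambda e^{-\eta l})\le3+\frac1\eta\int_0^\lambda\frac{m(c)}c\,dc=3+\frac{w(p,q)}\eta .$$
Therefore
$$\mathbb E[X]\le\mathbb E\Big[\sum_{r\text{ exposed}}\Big(3+\frac{w(p_r,q_r)}{\eta}\Big)\Big].$$

On $G$, if phase $r$ is exposed, (8) shows that every later phase has $v>v_r+\varepsilon-2\eta=q_r$. The intervals $[p_r,q_r]$ of the exposed phases are then disjoint and have length $\varepsilon'$, so the sum is at most $\Lambda$. Outside $G$ it is at most $R\Lambda$. Hence $\mathbb E[X]\le\Lambda+o(1)$, and (9) gives
$$\mathbb P[\text{error}]\le o(\delta)+\delta\,\frac{\Lambda+o(1)}{\Lambda+1}\le\delta .$$

**Conclusion.** The algorithm is correct for small $\delta$. By (5), $\delta\ln\tau\le\eta(\Lambda+1)+o(1)$ surely, and on every instance
$$\mathbb P[\tau\le e^{x/\delta}]\ge\min\Big\{1,\frac{x}{\eta(\Lambda+1)}\Big\}-o(1).$$
By Lemma 1, $\eta(\Lambda+1)=C(\varepsilon-4\eta,\rho)+\eta(1+3/\varepsilon')$ tends to $C$ as $\eta\to0$. This proves that both limits in Theorem 3 are achievable.

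### D.2 Lower bound

All instances here have Bernoulli leaves, which are children of the root and are added in a fixed order.

Fix $0<p<q<1$ and $\eta\in(0,1)$, and write $w=w(p,q)$. Let $N_i(t)$ be the number of evaluations of leaf $i$ by time $t$, and let $L_i(t)$ be their likelihood ratio of $q$ against $p$. The next lemma says that no sampling rule can rule out all the places where a better leaf might be.

**Lemma 4.** *There are $h\ge1$ and $\kappa>0$ such that the following holds for all large $t$ and every sampling rule. Suppose that the leaves in $I=\{i:e^{-h}n(t)<i\le n(t)\}$ have mean $p$. Then, with probability at least $1-e^{-\kappa t}$,*
$$\sum_{i\in I\setminus\{l\}}\frac{L_i(t)}i\ge(1-\eta)\,w\qquad\text{for every }l\le n(t).$$

**Proof.** Fix $l$, let $c_i=\lambda i/n(t)$, and define
$$\Phi_k=\sum_{i\in I\setminus\{l\}}\frac{V_{c_i}(L_i(k))+c_iN_i(k)}{i},\qquad0\le k\le t .$$
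By Lemma 2(a), this is a submartingale. An evaluation changes one $L_i$ by a bounded factor. By Lemma 2(c), the increments are therefore $O(c_i/i)=O(1/t)$.

As $t\to\infty$, the initial value $\Phi_0=\sum_{i\in I\setminus\{l\}} g(c_i)/i$ tends to $\int_{\lambda e^{-h}}^\lambda g(c)\,dc/c$, uniformly in $l$. By Lemma 2(d), we can choose $h$ so that $\Phi_0\ge(1-\eta/2)w+\lambda/\rho$ for all large $t$. On the other hand, $V_c(x)\le x$ and $\sum_iN_i(t)\le t\le n(t)/\rho$, so
$$\Phi_t\le\sum_{i\in I\setminus\{l\}}\frac{L_i(t)}i+\frac\lambda\rho .$$
By Azuma's inequality, $\Phi_t<\Phi_0-\eta w/2$ has probability $e^{-\Omega(t)}$. A union bound over $l$ finishes the proof. ∎

Fix an algorithm and let $Y=\ln n(\tau)$, with $Y=\infty$ if it does not stop.

**Lemma 5.** *Let $q>p+\varepsilon$, $B\ge1$, $y\ge\delta^{-1/2}$ and $E=\{y\le Y<y+B\}$. Consider an instance whose means are all at most $p$, and equal to $p$ for $i>e^{y-h}$. For small $\delta$, there is a leaf $i\in(e^{y-h},e^{y+B})$ such that, after its mean is raised to $q$, the event "$E$ and error" has probability at least*
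$$\frac{(1-\eta)\,w}{B+h+1}\,\big(\mathbb P[E]-\delta^2\big).$$
*Here $\mathbb P$ refers to the original instance.*

**Proof.** Let $\mathbb P^{(i)}$ refer to the instance with leaf $i$ raised. In that instance, $E_i=E\cap\{i\le n(\tau),\ i\ne\hat\imath\}$ is an error. Summing over $e^{y-h}<i<e^{y+B}$, a change of measure gives
$$\sum_i\frac1i\,\mathbb P^{(i)}[E_i]=\mathbb E\Big[\sum_i\mathbf 1_{E_i}\frac{L_i(\tau)}i\Big].$$
Continue sampling arbitrarily after $\tau$, and apply Lemma 4 at every $t$ with $y\le\ln n(t)<y+B$. These times are at least $(e^y-n_0)/\rho$, so the total failure probability is at most $\delta^2$. Taking $t=\tau$ and $l=\hat\imath$ shows that the right side is at least $(1-\eta)w(\mathbb P[E]-\delta^2)$. The weights $1/i$ on the left sum to at most $B+h+1$, so some $i$ has the stated property. ∎

**Choice of levels.** By Lemma 1, we can take an optimal family for an accuracy slightly above $\varepsilon$ and shrink its intervals slightly. This gives levels
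$$0<p_1<q_1\le p_2<q_2\le\dots\le p_K<q_K<1,\qquad q_k-p_k>\varepsilon,$$
such that $C'=\sum_kw_k\ge(1-\eta)C$, where $w_k=w(p_k,q_k)$. Take $h$ large enough for all these pairs, and let $B=(h+1)/\eta$.

Now suppose that the algorithm is correct. *Block* $j$ is the event $\{jB\le Y<(j+1)B\}$. Its probability, and that of an error within it, depend only on the leaves $i<e^{(j+1)B}$. Call a block *heavy* for an instance if its probability is at least
$$\pi=\frac{\delta\,(B+h+1)}{(1-\eta)^2\,C'} .$$

**Construction of a hard instance.** We hide a better leaf whenever the algorithm is too likely to stop. Let $j_0=\lceil\delta^{-1/2}\rceil$, and let $\nu_1$ have all means equal to $p_1$. We maintain that all means of $\nu_k$ are at most $p_k$, and that they equal $p_k$ for $i\ge e^{(j_{k-1}+1)B}$.

Given $\nu_k$, let $j_k$ be its first heavy block with $j_k\ge j_{k-1}+2$. If there is none, the construction halts. Otherwise Lemma 5 applies to this block, because $B\ge h$. Raise the leaf it provides to $q_k$. If $k<K$, also raise all leaves $i\ge e^{(j_k+1)B}$ to $p_{k+1}$. Call the result $\nu_{k+1}$.

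Under $\nu_{k+1}$, the probability of an error in block $j_k$ is at least
$$\frac{(1-\eta)\,w_k}{B+h+1}(\pi-\delta^2)>\frac{\delta\,w_k}{C'} .$$
Later steps change only leaves $i\ge e^{(j_k+1)B}$, so they preserve this probability. If all $K$ steps succeeded, the error probability under $\nu_{K+1}$ would exceed $\delta$. The construction therefore halts at some $\nu=\nu_k$ with $k\le K$.

**The stopping time under $\nu$.** No block $j\ge j_{k-1}+2$ is heavy for $\nu$. For $l<k$, the blocks $j_{l-1}+2\le j\le j_l-2$ were not heavy for $\nu_l$. They are not heavy for $\nu$ either, since $\nu$ and $\nu_l$ agree on the leaves $i<e^{(j_l-1)B}$.

This leaves the blocks $j\le j_0+1$ and at most $3K$ others. All means of $\nu$ are at most $p_K<1-\varepsilon$, so by Theorem 2 each of these blocks has probability $O(\delta)$.

Since $\tau\le e^{x/\delta}$ implies $Y\le x/\delta+O(1)$, we obtain
$$\mathbb P_\nu\big[\tau\le e^{x/\delta}\big]\le\Big(\frac{x}{\delta B}+O(1)\Big)\pi+O(\delta^{1/2})\le\frac{1+\eta}{(1-\eta)^3}\cdot\frac xC+o(1),$$
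uniformly over correct algorithms. Letting $\eta\to0$ and combining with Section D.1 proves the second limit in Theorem 3.

For $x<C$ and small $\eta$, the same bound gives $\mathbb E_\nu[\tau]=\Omega(e^{x/\delta})$. Hence $\liminf_{\delta\to0}\delta\ln T^*\ge C$, which completes the proof of the first limit. ∎

## E Proof of Theorem 4

Let $K=\lfloor1/\varepsilon\rfloor$, so that $1/(K+1)<\varepsilon<1/K$.

**Upper bound.** In Theorem 1, take $\beta=\delta^2$ and a fixed $\alpha$ with $\varepsilon-\alpha>1/(K+1)$. Then $M=(K+o(1))/\delta$. We have $t_{j+1}+1\le Q\,(t_j+1)^b$ with $Q=O(\ln(1/\delta))$. Hence $\ln(t_M+1)\le b^M\ln Q/(b-1)$, and $\delta\ln\ln t_M\le K\ln b+o(1)$.

**Lower bound.** Fix $1<b'<b$, $\eta\in(0,1)$ and a correct algorithm. Let $u_j=\lceil\exp((b')^j)\rceil$. Let $I_j$ be the set of leaves with $n(u_{j-1})<i\le n(u_j)$, and let block $j$ be the event $\{u_j\le\tau<u_{j+1}\}$. For large $j$,
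$$\frac{u_{j+1}+1}{|I_j|}=O\big(u_j^{\,b'-b}\big).$$
This ratio is therefore at most $\delta^2$ for all $j\ge j_0$, for some $j_0$ with $\ln u_{j_0}=O(\ln(1/\delta))$.

We use leaves that return constant values, starting from the instance in which every value is $0$. Let $\pi=(1+\eta)\delta/K$. Examine the blocks $j=j_0,j_0+1,\dots$ in order, and let $P_j$ be the probability of block $j$ under the current instance.

When $P_j\ge\pi$ for the $k$-th time, with $k\le K$, we modify the instance as follows. At most $u_{j+1}+1$ leaves are evaluated or recommended by time $u_{j+1}$. So some leaf of $I_j$ is evaluated or recommended by then with probability at most $\delta^2$. Give that leaf the value $k/K$.

Couple all these runs by using the same coins. Outside an event of probability $\delta^2$, a modification at block $j$ leaves the run unchanged up to time $u_{j+1}$, and the modified leaf is not recommended by then. Each modified leaf is present throughout its block and exceeds all earlier values by at least $1/K>\varepsilon$. Two facts follow for the final instance:

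- each examined block $j$ has probability at most $P_j+K\delta^2$;
- if a modification was made at block $j$, an error in that block has probability at least $P_j-K\delta^2$.

If $K$ modifications were made, the error probability would be at least $K(\pi-K\delta^2)>\delta$. So there are at most $K-1$ of them, every block $j\ge j_0$ is examined, and all values are at most $1-1/K<1-\varepsilon$.

By the two facts and correctness, each modified block has probability at most $\delta+2K\delta^2$. Every other block $j\ge j_0$ has probability at most $\pi+K\delta^2$. Theorem 2 with $\rho=1$ gives $\mathbb P[\tau<u_{j_0}]=O(\delta\ln(1/\delta))$. For $j=\lfloor(1-\eta)K/\delta\rfloor$, we obtain
$$\mathbb P[\tau<u_j]\le j\pi+o(1)\le1-\eta^2+o(1).$$
Thus $\mathbb E[\tau]\ge\eta^2u_j/2$ for small $\delta$, and $\liminf_{\delta\to0}\delta\ln\ln T^*\ge(1-\eta)K\ln b'$. Letting $\eta\to0$ and $b'\to b$ completes the proof. ∎
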